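\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\SQ}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convex Powers and Optimal Convexification of Smooth Strongly
Quasiconvex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We show that a strongly quasiconvex function with Lipschitz
gradient is, up to an additive constant, a root of a convex function. If $h$
has modulus $\gamma$ and an $L$-Lipschitz gradient on an open convex set, and
$\kappa=L/\gamma\geq1$, then $(h-\inf h)^p$ is convex for
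$p=1+2\kappa^2+2\kappa^3$. This exponent is the smallest possible for every
$\kappa>1$ and every dimension $n\geq2$. For functions on $\R^n$ we then allow
an arbitrary increasing transformation, chosen for the given function, and ask
how slowly it can grow. The answer depends on the dimension. Up to logarithmic
factors, the worst-case degree is $\kappa^{5/2}$ in the plane and $\kappa^3$
for $n\geq3$. For $n\geq6$ it is of order exactly $\kappa^3$.
\end{abstract}

\section{Introduction}

Let $h:\R^n\to\R$ be strongly quasiconvex with modulus $\gamma>0$ in the sense
of Polyak \cite{P}, with $L$-Lipschitz gradient, minimizer $\overline{x}$ and
minimum $h^*$, and put $\kappa:=L/\gamma$. Lara, Marcavillaca and Vuong
\cite{LMV} proved that gradient dynamics and gradient methods converge at
geometric rates on such functions, which need not be convex. Their analysis of
the second-order system uses the inequality
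\begin{equation}\label{eq:star}
 \ip{\nabla h(x)}{x-\overline{x}}\geq\frac1\kappa\,(h(x)-h^*),
 \quad\forall\,x\in\R^n,
\end{equation}
see \cite[Section 5.1]{LMV}. For $f:=(h-h^*)^\kappa$, relation \eqref{eq:star}
reads $f(\overline{x})\geq f(x)+\ip{\nabla f(x)}{\overline{x}-x}$. Thus a power
of $h-h^*$ satisfies the gradient inequality of convex functions when one of
the two points is the minimizer. This suggests the question studied here:
\emph{is some power of $h-h^*$ convex, with an exponent that depends only on
$\kappa$, and if so, how large must the exponent be?}

Whether a quasiconvex function is an increasing transform of a convex one is a
classical problem of de Finetti \cite{dF} and Fenchel \cite{F}, and in general
the answer is negative. Criteria for an individual function were given by
Fenchel, by Kannai \cite{Ka} and by Connell and Rasmusen \cite{CR}, and Debreu
\cite{D} showed that a least convex transform exists whenever a convex one
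does. The closest positive result we know concerns $C^2$ functions with
nonvanishing gradient whose Hessian is positive definite along the level sets.
For these, $e^{rh}$ is convex on a given compact convex set once $r$ is large
(see \cite{A} and \cite[Chapter 8]{ADSZ}). That statement excludes the
minimizer, and $r$ depends on the function and on the set. We are not aware of
a uniform result for strongly quasiconvex functions (see \cite{GLM} for a
survey of this class), or of lower bounds in terms of $\kappa$.

Our first result answers the question with the exact exponent. On any open
convex set,
\[
 (h-\inf h)^p\ \text{ is convex for }\ p=1+2\kappa^2+2\kappa^3,
\]
and no smaller $p$ works in general when $n\geq2$ and $\kappa>1$. For functions
on all of $\R^n$, the best exponent lies between $1+\kappa^3/4$ and
$1+\kappa^3/2$. The upper bounds combine the classical second-order test for
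convex transforms with an inequality of Polyak-{\L}ojasiewicz (PL) type. The
lower bounds come from a perturbation that prescribes the Hessian on many tiny
balls and almost preserves $\gamma$ and $L$.

Our second result concerns a single function. A power must cope with the worst
level of $h$, so a transformation designed for $h$ might grow much more slowly.
In the plane this is indeed so: degree $1+18\kappa^{5/2}$ always suffices, and
the exponent $5/2$ is sharp. For $n\geq3$ one gains at most logarithmic factors
over $\kappa^3$, and for $n\geq6$ at most a constant factor. The examples have
almost round sublevel sets, and a fixed proportion of their levels contain a
point where the gradient is very small. This point moves with the level along a
self-similar pattern.

Section \ref{sec:2} fixes the notation. Section \ref{sec:3} treats powers, and
Section \ref{sec:4} treats transformations adapted to the function.

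\section{Preliminaries}\label{sec:2}

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and
$\B(x,r)$ for closed balls. Throughout, $K\subseteq\R^n$ is nonempty, open and
convex, $0<\gamma\leq L$ and $\kappa=L/\gamma$. A function $h:K\to\R$ is
strongly quasiconvex with modulus $\gamma$ if, for all $x,y\in K$ and
$\mu\in[0,1]$,
\begin{equation}\label{eq:def}
 h(x+\mu(y-x))\leq\max\{h(x),h(y)\}-\mu(1-\mu)\frac\gamma2\|x-y\|^2.
\end{equation}
Such a function has at most one minimizer. We denote by $\SQ_{\gamma,L}(K)$ the
class of differentiable functions that satisfy \eqref{eq:def} and have an
$L$-Lipschitz gradient, and we put $h^*:=\inf_Kh$. Members of this class satisfy
\begin{equation}\label{eq:descent}
 |h(x)-h(y)-\ip{\nabla h(y)}{x-y}|\leq\frac L2\|x-y\|^2.
\end{equation}

The following characterization goes back to \cite{VNC} and is the basic tool of
\cite{LMV}. Sufficiency with modulus $\gamma/2$ is proved in \cite{HL}, and with
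the full modulus in \cite{BN}.

\begin{lemma}[{\cite[Theorem 3.2]{BN}}]\label{lem:char}
A differentiable function $h:K\to\R$ satisfies \eqref{eq:def} if and only if,
for all $x,y\in K$,
\begin{equation}\label{eq:char}
 h(x)\leq h(y)\ \Longrightarrow\
 \ip{\nabla h(y)}{y-x}\geq\frac\gamma2\|x-y\|^2.
\end{equation}
\end{lemma}

Completing the square, \eqref{eq:char} becomes
\begin{equation}\label{eq:ball}
 \{x\in K:h(x)\leq h(y)\}\subseteq
 \B\Big(y-\frac{\nabla h(y)}\gamma,\frac{\|\nabla h(y)\|}\gamma\Big).
\end{equation}
If $K=\R^n$, the sublevel sets are therefore compact and $h$ has a minimizer
$\overline{x}$. Integrating \eqref{eq:char} along rays and using
\eqref{eq:descent}, we get
$\frac\gamma4\|x-\overline{x}\|^2\leq h(x)-h^*\leq\frac L2\|x-\overline{x}\|^2$.

On $\R^n$, the PL inequality holds with constant $\gamma^2/(2L)$ by
\cite[Section 3]{LMV}. We need a version for convex subsets, and we also gain a
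factor $4$ on $\R^n$.

\begin{lemma}\label{lem:PL}
Let $h\in\SQ_{\gamma,L}(K)$ and $y\in K$. Then
\[
 h(y)-h^*\leq\frac{2(\kappa+1)}\gamma\|\nabla h(y)\|^2,
 \quad\text{and}\quad
 h(y)-h^*\leq\frac\kappa{2\gamma}\|\nabla h(y)\|^2\ \text{ if }K=\R^n.
\]
\end{lemma}

\begin{proof}
Put $g:=\|\nabla h(y)\|$. If $h(x)\leq h(y)$, then $\|x-y\|\leq2g/\gamma$ by
\eqref{eq:ball}, so $h(y)-h(x)\leq2g^2/\gamma+2Lg^2/\gamma^2$ by
\eqref{eq:descent}. If $K=\R^n$, the sublevel set in \eqref{eq:ball} contains
the ball about $\overline{x}$ of radius $\sqrt{2(h(y)-h^*)/L}$. Hence this
radius is at most $g/\gamma$.
\end{proof}

\begin{definition}
A \emph{convexifier} of $h$ is a strictly increasing function
$\varphi:[0,+\infty[\,\to[0,+\infty[$ with $\varphi(0)=0$ such that
$\varphi\circ(h-h^*)$ is convex.
\end{definition}

\section{Convex Powers of Strongly Quasiconvex Functions}\label{sec:3}

\subsection{A Universal Exponent}

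We first show that a rank-one correction in the normal direction removes all
negative curvature.

\begin{lemma}\label{lem:hess}
Let $h\in\SQ_{\gamma,L}(K)$, let $\nabla h$ be differentiable and nonzero at
$y$, and put $H:=\nabla^2h(y)$ and $\nu:=\nabla h(y)/\|\nabla h(y)\|$. Then
\begin{itemize}
 \item[$(a)$] $\ip{Hw}{w}\geq\gamma$ for every unit vector $w\perp\nu$;
 \item[$(b)$] $H+\kappa L\,\nu\nu^{T}$ is positive semidefinite.
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$: We have $h(y\pm sw)=h(y)+\frac{s^2}2\ip{Hw}{w}+o(s^2)$, whereas
\eqref{eq:def} gives $h(y)\leq\max\{h(y+sw),h(y-sw)\}-\frac\gamma2s^2$.

$(b)$: For $n=1$ this follows from $\|H\|\leq L$. For $n\geq2$, write a given
vector as $\xi=\alpha w+\beta\nu$ with a unit vector $w\perp\nu$. In the basis
$(w,\nu)$, the quadratic form of $H$ has a matrix
$\left(\begin{smallmatrix}a&c\\c&b\end{smallmatrix}\right)$ with $a\geq\gamma$.
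Its eigenvalues lie in $[-L,L]$, so $ab-c^2\geq-L^2$. Minimizing over $\alpha$,
\[
 \ip{H\xi}{\xi}\geq\frac{ab-c^2}a\,\beta^2\geq-\frac{L^2}\gamma\,\beta^2.
 \qedhere
\]
\end{proof}

The next step is the classical second-order test for convex transforms
\cite{F,ADSZ}, applied almost everywhere.

\begin{proposition}\label{prop:crit}
Let $h\in\SQ_{\gamma,L}(K)$. Let $\varphi$ be continuous on $[0,+\infty[$ and
$C^2$ on $]0,+\infty[$, with $\varphi(0)=0$ and $\varphi'>0$ on $]0,+\infty[$. If
\begin{equation}\label{eq:crit}
 \frac{\varphi''(t)}{\varphi'(t)}\geq\frac{\kappa L}{\|\nabla h(y)\|^2}
 \quad\text{whenever }t=h(y)-h^*>0,
\end{equation}
then $\varphi$ is a convexifier of $h$.
\end{proposition}

\begin{proof}
Let $f:=\varphi\circ(h-h^*)$. The open set $\{h>h^*\}$ omits at most one point
of $K$. On it, $\nabla h\neq0$ by Lemma \ref{lem:PL}, and $\nabla f$ is locally
Lipschitz. By Rademacher's theorem, Lemma \ref{lem:hess} and \eqref{eq:crit},
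the matrix $\nabla^2f=\varphi'\nabla^2h+\varphi''\nabla h\nabla h^{T}$ is
positive semidefinite almost everywhere. Mollifying, we see that $f$ is convex
on every ball in $\{h>h^*\}$, and hence on every segment in this set. On a
segment through a minimizer, $f$ is continuous, convex on each side of the
minimizer, and minimal there. So it is convex on that segment too.
\end{proof}

\begin{theorem}\label{thm:power}
Let $h\in\SQ_{\gamma,L}(K)$. Then $(h-h^*)^p$ is convex for every
$p\geq1+2\kappa^2+2\kappa^3$. If $K=\R^n$, it is convex for every
$p\geq1+\kappa^3/2$.
\end{theorem}

\begin{proof}
For $\varphi(t)=t^p$ we have $\varphi''(t)/\varphi'(t)=(p-1)/t$, so
\eqref{eq:crit} follows from Lemma \ref{lem:PL}.
\end{proof}

\begin{remark}
\begin{itemize}
 \item[$(i)$] For $h\in\SQ_{\gamma,L}(\R^n)$, the trajectories of
 $\dot x=-\nabla h(x)$ are thus, after a change of time, gradient trajectories
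 of a $C^1$ convex function.

 \item[$(ii)$] A locally H\"older gradient is not enough, because of a
 bounded variation obstruction of the kind studied in \cite{CR}. Let
 $w:\R\to[1,2]$ be H\"older continuous with unbounded variation on $[1,2]$. Put
 $h(x)=x^2$ for $x\leq0$ and $h(x)=\int_0^x2sw(s)\,ds$ for $x>0$. Since
 $x^2\leq h(x)\leq2x^2$ and $|h'(x)|\geq2|x|$, relation \eqref{eq:char} holds
 with $\gamma=1$. Suppose that $\varphi$ is a convexifier. Convexity for $x<0$
 shows that $\log\varphi'_+$ has locally bounded variation on $]0,+\infty[$.
 Convexity for $x>0$ then gives the same for $\log h'$, a contradiction.
\end{itemize}
\end{remark}

\subsection{Optimality of the Exponent}

Let $\Lambda>0$. We call $t$ a \emph{$\Lambda$-concave level} of $h$ if there
are a point $z$ with $h(z)=t$, near which $h$ is $C^2$, and a vector $\xi$ such
that
\begin{equation}\label{eq:bent}
 \ip{\nabla h(z)}{\xi}>0,\qquad
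 \ip{\nabla^2h(z)\xi}{\xi}<-\Lambda\ip{\nabla h(z)}{\xi}^2.
\end{equation}
We call $z$ a \emph{witness}. Such levels force every convexifier to grow.

\begin{lemma}\label{lem:force}
Let $\varphi$ be nondecreasing and $\varphi\circ h$ convex. On every interval of
$\Lambda$-concave levels of $h$, the right derivative $\varphi'_+$ exists and
$\varphi'_+(t)e^{-\Lambda t}$ is nondecreasing.
\end{lemma}

\begin{proof}
The claim is local. Take $z,\xi$ as in \eqref{eq:bent} and put
$k(s):=h(z+s\xi)$. Near $s=0$, the function $k'e^{\Lambda k}$ is positive and
decreasing, while $\varphi\circ k$ is convex and nondecreasing. Hence
$\varphi'_+(k)e^{-\Lambda k}=(\varphi\circ k)'_+/(k'e^{\Lambda k})$ exists and is
nondecreasing.
\end{proof}

The following proposition is used in all our lower bounds. It says that near
equality in Lemma \ref{lem:hess}$(b)$ can be created on a whole interval of
levels at almost no cost.

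\begin{proposition}\label{prop:pert}
Let $n\geq2$, $\gamma<\gamma_1\leq L_1<L$, $h\in\SQ_{\gamma_1,L_1}(K)$ and
$\Lambda>0$. Let $U\subseteq K$ be an open set on which $h$ is $C^2$ and
\begin{equation}\label{eq:small}
 0<\Lambda\|\nabla h\|^2<L_1^2/\gamma_1,
\end{equation}
and let $I\subseteq h(U)$ be a compact interval, possibly a point. Then there is
$\eta\in C_c^\infty(U)$, of arbitrarily small $C^1$ norm, such that
$\widetilde h:=h+\eta\in\SQ_{\gamma,L}(K)$ and every $t\in I$ is a
$\Lambda$-concave level of $\widetilde h$ with a witness in $U$.
\end{proposition}

\begin{proof}
The map $h$ is open on $U$. So there is an open set $U_0$ with compact closure
in $U$ and $I\subseteq h(U_0)$. Let $U_1\subseteq U$ be a compact neighbourhood
of $\overline{U_0}$, and let $0<g_0\leq\|\nabla h\|\leq g_1$ on $U_1$. Write
$\nu:=\nabla h/\|\nabla h\|$. Fix $\gamma_2\in\,]\gamma,\gamma_1[$ and $\theta>0$
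with $4L_1\theta<\min\{\gamma_1-\gamma_2,L-L_1\}$.

Choose a smooth $\zeta:\R^n\to[0,1]$, supported in $\B(0,1)$ and equal to $1$ on
some ball $\B(0,\vartheta)$, such that
\[
 \|x\|\,\|\nabla\zeta(x)\|+\|x\|^2\|\nabla^2\zeta(x)\|\leq\theta.
\]
A fixed one-dimensional cutoff evaluated at $A^{-1}\log\|x\|$ has this property
for large $A$. The perturbation will depend on a radius $r$, and $o(1)$ refers
to $r\downarrow0$, uniformly in all points involved.

\emph{Step 1: the centres.} Let $t_i:=\min I+i\vartheta g_0r/2$, for those
integers $i\geq0$ with $t_i\in I$. We claim that for small $r$ there are
$y_i\in U_0$ with $h(y_i)=t_i$ and pairwise disjoint balls $\B(y_i,r)$.

If $\|y_i-y_l\|\leq2r$, then $|t_i-t_l|\leq2g_1r$, so
$|i-l|\leq N:=\lceil4g_1/(\vartheta g_0)\rceil$. This number does not depend on
$r$. Since $n\geq2$, each set $U_0\cap\{h=t\}$, $t\in I$, contains $N+1$ distinct
points. Since $h$ is open and $I$ is compact, their mutual distances can be
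bounded below uniformly in $t$, and so they exceed $4r$ for small $r$. Choose
the $y_i$ successively among these points. Each of the $N$ preceding centres
excludes at most one candidate, which proves the claim.

\emph{Step 2: the perturbation.} Put $\nu_i:=\nu(y_i)$, choose a unit vector
$w_i\perp\nu_i$, and set $c:=(L_1^2-\gamma_1^2)^{1/2}$. Let $H_i$ be the
symmetric matrix which acts as
$\left(\begin{smallmatrix}\gamma_1&c\\c&-\gamma_1\end{smallmatrix}\right)$ on
the plane with basis $(w_i,\nu_i)$, and as $\gamma_1$ times the identity on its
orthogonal complement. Then $\|H_i\|=L_1$ and $\ip{H_iw}{w}=\gamma_1\|w\|^2$ for
$w\perp\nu_i$. The vector $\xi_i:=\nu_i-(c/\gamma_1)w_i$ satisfies
\begin{equation}\label{eq:xi}
 \ip{\nu_i}{\xi_i}=1,\qquad\ip{H_i\xi_i}{\xi_i}=-L_1^2/\gamma_1.
\end{equation}
With $\zeta_i(x):=\zeta((x-y_i)/r)$, define
\[
 \eta(x):=\frac12\sum_i\zeta_i(x)\ip{(H_i-\nabla^2h(y_i))(x-y_i)}{x-y_i}.
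\]
Then $\|\eta\|_{C^1}=O(r)$. As $\|H_i-\nabla^2h(y_i)\|\leq2L_1$ and $\nabla^2h$
is uniformly continuous on $U_1$, we have on $\B(y_i,r)$
\[
 \big\|\nabla^2\widetilde h-(1-\zeta_i)\nabla^2h-\zeta_iH_i\big\|
 \leq4L_1\theta+o(1).
\]
By Lemma \ref{lem:hess}$(a)$ and the continuity of $\nu$, it follows for small
$r$ that
\begin{equation}\label{eq:tang}
 \|\nabla^2\widetilde h(z)\|\leq L,\qquad
 \ip{\nabla^2\widetilde h(z)w}{w}\geq\gamma_2\|w\|^2,
 \qquad\forall\,z\in U_1,\ w\perp\nu(z).
\end{equation}
In particular, $\nabla\widetilde h$ is locally $L$-Lipschitz, hence
$L$-Lipschitz on the convex set $K$.

On $\B(y_i,\vartheta r)$ we have $\nabla^2\widetilde h=H_i+o(1)$ and
$\nabla\widetilde h=\nabla h(y_i)+o(1)$. Inequality \eqref{eq:small} holds with a
uniform margin on $U_1$, so by \eqref{eq:xi} every point of this ball is a
witness. Moreover $\widetilde h(y_i)=t_i$, so the values of $\widetilde h$ on
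the ball cover $[t_i,t_i+\vartheta g_0r/2]$. These intervals cover $I$.

\emph{Step 3: strong quasiconvexity.} We verify \eqref{eq:char} for
$\widetilde h$. Fix $\delta>0$ such that the closed $2\delta$-neighbourhood of
$U_0$ lies in $U_1$ and $\beta:=3L\delta/g_0$ satisfies
$4L\beta\leq\gamma_2-\gamma$. Take $r<\delta$. Let
$\widetilde h(x)\leq\widetilde h(y)$ and $D:=\|x-y\|>0$. We may assume that $x$
or $y$ belongs to the support of $\eta$.

Suppose that $D\leq\delta$ and that \eqref{eq:char} fails. For $w:=(x-y)/D$ this
means $\ip{\nabla\widetilde h(y)}{w}>-\gamma D/2$. On the other hand,
\eqref{eq:descent} gives $\ip{\nabla\widetilde h(y)}{w}\leq LD/2$. Hence, for
$z\in[x,y]\subseteq U_1$ and small $r$,
\[
 |\ip{\nu(z)}{w}|\leq(2L\delta+\|\nabla\eta\|_\infty)/g_0\leq\beta.
\]
By \eqref{eq:tang}, $\ip{\nabla^2\widetilde h(z)w}{w}\geq\gamma_2-4L\beta\geq\gamma$
on the segment. Taylor's formula yields $\widetilde h(x)>\widetilde h(y)$, a
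contradiction.

Suppose now that $D>\delta$. Put $\mu:=1-\gamma_2/\gamma_1$ and
$x':=x+\mu(y-x)$. By \eqref{eq:def}, for small $r$,
\[
 h(x')\leq h(y)+2\|\eta\|_\infty-\mu(1-\mu)\gamma_1\delta^2/2\leq h(y).
\]
Relation \eqref{eq:char} for $h$ at the pair $(x',y)$ gives
$\ip{\nabla h(y)}{y-x}\geq\gamma_2D^2/2$. Therefore
$\ip{\nabla\widetilde h(y)}{y-x}\geq\gamma D^2/2$ as soon as
$\|\nabla\eta\|_\infty\leq(\gamma_2-\gamma)\delta/2$. Lemma \ref{lem:char}
completes the proof.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $n\geq2$, $\kappa>1$ and $p>0$.
\begin{itemize}
 \item[$(a)$] If $p<1+2\kappa^2+2\kappa^3$, there are an open convex set
 $K\subseteq\R^n$ and $h\in\SQ_{\gamma,L}(K)$ such that $(h-h^*)^p$ is not
 convex.
 \item[$(b)$] If $p<1+\kappa^3/4$, one may take $K=\R^n$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\gamma<\gamma_1<L_1<L$, and let $h\in\SQ_{\gamma_1,L_1}(K)$ be $C^2$ near a
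point $y$ with $\nabla h(y)\neq0$. Suppose that the exponent $p$ works for all of
$\SQ_{\gamma,L}(K)$. Take $0<\Lambda<L_1^2/(\gamma_1\|\nabla h(y)\|^2)$ and apply
Proposition \ref{prop:pert} with $I=\{h(y)\}$. At a witness, the second
derivative of $(\widetilde h-\widetilde h^*)^p$ in the direction $\xi$ is
nonnegative, so $p-1\geq\Lambda(h(y)-\widetilde h^*)$. Since
$|\widetilde h^*-h^*|\leq\|\eta\|_\infty$ is arbitrarily small,
\begin{equation}\label{eq:transfer}
 p\geq1+\frac{L_1^2}{\gamma_1}\,\frac{h(y)-h^*}{\|\nabla h(y)\|^2}.
\end{equation}
It remains to make the last quotient large, and to take $(\gamma_1,L_1)$ close to
$(\gamma,L)$.

$(a)$: Write $x=(x_1,x')\in\R\times\R^{n-1}$. For $0<\ell<2/\gamma_1$ and small
$\delta>0$, let
\[
 h(x):=x_1+\frac{L_1}2(\|x'\|^2-x_1^2),\qquad
 K:=\{x:-\ell<x_1<0,\ \|x'\|<\delta\}.
\]
We check \eqref{eq:char} with modulus $\gamma_1$. Let $h(x)\leq h(y)$ and
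$w:=x-y\neq0$. As $h$ is quadratic,
$\ip{\nabla h(y)}{-w}\geq\frac{L_1}2(\|w'\|^2-w_1^2)$. This suffices unless
$\|w'\|<M|w_1|$, where $M^2:=(L_1+\gamma_1)/(L_1-\gamma_1)$. In that case
\[
 \operatorname{sign}(w_1)\ip{\nabla h(z)}{w}\geq(1-L_1\delta M)|w_1|>0,
 \quad\forall\,z\in K,
\]
so $w_1<0$. Since $\|w\|^2\leq(\ell+2\delta M)|w_1|$, relation \eqref{eq:char}
follows for small $\delta$. As $y\to0$, the quotient in \eqref{eq:transfer} tends
to $\ell+L_1\ell^2/2$. For $\ell$ near $2/\gamma_1$ and $(\gamma_1,L_1)$ near
$(\gamma,L)$, the right-hand side of \eqref{eq:transfer} is thus arbitrarily
close to $1+2\kappa^2+2\kappa^3$.

$(b)$: Let $h(x):=\psi(\|x\|)$, where $\psi(0)=0$,
$\psi'(s)=\min\{L_1s,\gamma_1+L_1(1-s)\}$ on $[0,1]$, and $\psi'(s)=\gamma_1s$
for $s\geq1$. Then $|\psi''|\leq L_1$ almost everywhere and
$\gamma_1\leq\psi'(s)/s\leq L_1$. Since $\|x\|\leq\|y\|$ implies
$\ip{y}{y-x}\geq\frac12\|x-y\|^2$, we get $h\in\SQ_{\gamma_1,L_1}(\R^n)$. As
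$\|y\|\downarrow1$, the quotient in \eqref{eq:transfer} tends to
$\psi(1)/\gamma_1^2\geq L_1/(4\gamma_1^2)$.
\end{proof}

\section{Convexifiers Adapted to the Function}\label{sec:4}

We now take $K=\R^n$ and allow the convexifier to depend on $h$.

\begin{definition}
The \emph{convexification degree} $q(h)$ is the infimum of all $q$ for which
there are a convexifier $\varphi$ of $h$ and a constant $C$ such that
\[
 \varphi(t_2)\leq C\,(t_2/t_1)^q\,\varphi(t_1),\quad\forall\,0<t_1\leq t_2.
\]
We put $Q_n(\kappa):=\sup\{q(h):h\in\SQ_{\gamma,L}(\R^n)\}$.
\end{definition}

Multiplying $h$ by a positive constant does not change $q(h)$, so the supremum
depends only on $n$ and $\kappa$. Because $C$ is arbitrary, no compact range of
positive levels can force $q(h)$ to be large. In particular, Theorem
\ref{thm:sharp} gives no lower bound on $Q_n(\kappa)$.

\begin{theorem}\label{thm:degree}
There are absolute constants $c,\kappa_*>0$ such that, for all
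$\kappa\geq\kappa_*$,
\[
\begin{array}{rcccll}
 c\,\kappa^{5/2}/\log^3\kappa&\leq&Q_2(\kappa)&\leq&1+18\kappa^{5/2},&\\[1mm]
 c\,\kappa^3/\log^4\kappa&\leq&Q_n(\kappa)&\leq&1+\kappa^3/2,&\quad n=3,4,5,\\[1mm]
 c\,\kappa^3&\leq&Q_n(\kappa)&\leq&1+\kappa^3/2,&\quad n\geq6.
\end{array}
\]
Moreover, if $q$ denotes the lower bound in the relevant line, there is
$h\in\SQ_{\gamma,L}(\R^n)$ all of whose convexifiers satisfy $\varphi(t)=O(t^q)$
as $t\downarrow0$.
\end{theorem}

So, although this $h$ grows quadratically, each of its convex transforms vanishes
to order at least $2q$ at the minimizer. The upper bounds for $n\geq3$ follow
from Theorem \ref{thm:power}. The other assertions are proved in the next two
subsections.

\subsection{The Upper Bound in the Plane}

Where the gradient is small, the sublevel set expands quickly. In the plane this
uses up so much perimeter that it cannot happen too often.

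\begin{proposition}
Every $h\in\SQ_{\gamma,L}(\R^2)$ satisfies $q(h)\leq1+18\kappa^{5/2}$.
\end{proposition}

\begin{proof}
Assume $h^*=0$ and put $g(t):=\min\{\|\nabla h(y)\|:h(y)=t\}$ for $t>0$. By Lemma
\ref{lem:PL} and \eqref{eq:descent}, $0<g(t)^2\leq2Lt$. Each solution of
$\dot x=\nabla h(x)/\|\nabla h(x)\|^2$ crosses all positive levels at unit rate,
and $\|\nabla h\|^2$ is $2L$-Lipschitz along it. Hence $g^2$ is $2L$-Lipschitz.
Define $\varphi$ by
\[
 \varphi(0)=0,\qquad
 \varphi'(t)=\exp\Big(\kappa L\int_1^t\frac{ds}{g(s)^2}\Big).
\]
By Proposition \ref{prop:crit}, $\varphi$ is a convexifier.

Let $\sigma_t$ be the support function of $\{h\leq t\}$. Its integral $W(t)$ over
the unit circle is the perimeter of this set. The two balls in the proof of Lemma
\ref{lem:PL} give
\begin{equation}\label{eq:W}
 2\pi\sqrt{2t/L}\leq W(t)\leq2\pi g(t)/\gamma\leq2\pi\sqrt{2Lt}/\gamma.
\end{equation}
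Fix $t>0$, write $g=g(t)$, and set $t^+:=t+g^2/(4L)$. On $[t,t^+]$ we have
$g(s)^2\geq g^2/2$, so
\begin{equation}\label{eq:cost}
 \log\varphi'(t^+)-\log\varphi'(t)\leq\kappa/2.
\end{equation}
Choose $y$ with $h(y)=t$ and $\nabla h(y)=g\nu$, $\|\nu\|=1$. By
\eqref{eq:descent}, $h(y+\frac g{5L}\nu)\leq t^+$. Let $u$ be a unit vector at an
angle $\theta$ from $\nu$, with $|\theta|\leq1/(3\sqrt\kappa)$. Using
\eqref{eq:ball} to bound $\sigma_t(u)$, we obtain
\[
 \sigma_{t^+}(u)-\sigma_t(u)\geq\frac g{5L}\cos\theta-\frac g\gamma(1-\cos\theta)
 \geq\frac gL\Big(\frac{17}{90}-\frac1{18}\Big)=\frac{2g}{15L}.
\]
In all other directions $\sigma_{t^+}\geq\sigma_t$. Integrating and using
\eqref{eq:W},
\[
 W(t^+)-W(t)\geq\frac{4g}{45L\sqrt\kappa}\geq\frac{W(t)}{71\kappa^{3/2}},
 \qquad\text{so}\qquad
 \log\frac{W(t^+)}{W(t)}\geq\frac1{72\kappa^{3/2}}.
\]

Let $0<t_1\leq t_2$. By \eqref{eq:W}, $W(t_2)/W(t_1)\leq\kappa\sqrt{t_2/t_1}$.
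Starting at $t_1$, the iteration $t\mapsto t^+$ therefore passes $t_2$ within
$1+72\kappa^{3/2}\log(\kappa\sqrt{t_2/t_1})$ steps. By \eqref{eq:cost},
\[
 \varphi'(t_2)\leq C_\kappa\,(t_2/t_1)^{18\kappa^{5/2}}\varphi'(t_1),
\]
with $C_\kappa$ depending only on $\kappa$. The result follows from
$\varphi(at)=a\int_0^t\varphi'(as)\,ds$ for $a\geq1$.
\end{proof}

\subsection{The Lower Bounds}

In view of Proposition \ref{prop:pert}, we need a function with a point of very
small gradient on each level of a long range. The sublevel set bulges at such a
point, so the point must keep moving if convexity is to survive. A similar motion
occurs in the convex counterexample to the Kurdyka-{\L}ojasiewicz inequality of
Bolte, Daniilidis, Ley and Mazet \cite{BDLM}. Here we must also control $\gamma$
and $L$.

The next lemma constructs the motion. In it, $\tau$ stands for half the logarithm
of the level, $\omega$ for a direction, $\tau+P$ for the logarithm of the radius
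of the level set, and $v$ for its speed of expansion. The norm $\|\cdot\|_{C^2}$
is taken in the variable $\omega$.

\begin{lemma}\label{lem:profile}
Let $d\in\{1,2,5\}$ and $c_0\in\,]0,1]$. There are constants
$\rho\in\,]0,\frac12]$, $c\in\,]0,1]$ and $C$ with the following property. For
every large integer $J$, put
\[
 \varepsilon:=\begin{cases}c/J^2,&d=1,2,\\ c,&d=5,\end{cases}\qquad
 V:=\begin{cases}\varepsilon\rho^{-J},&d=1,\\
 \varepsilon\rho^{-2J},&d=2,5.\end{cases}
\]
Then there is a smooth function $P(\tau,\omega)$ on $\R\times\R^d$, $10$-periodic
in $\tau$ and zero for $\|\omega\|\geq5$, such that, with $v:=1+\partial_\tau P$:
\begin{itemize}
 \item[$(a)$] $\|P(\tau,\cdot)\|_{C^2}\leq c_0$ for all $\tau$;
 \item[$(b)$] $\frac12\leq v\leq17V$, and for each $\tau\in[0,1[$ there is
 $u(\tau)\in\B(0,\frac12)$ with $v(\tau,u(\tau))\geq V$;
 \item[$(c)$] $1+\|\nabla_\omega v\|/v^2+|\partial_\tau v|/v^3
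 \leq C/(\varepsilon V\rho^{2J})$.
\end{itemize}
\end{lemma}

\begin{proof}
All constants $C$ below are independent of $J$.

\emph{Step 1: the path.} We choose $\rho$, an integer $b$ and a list of vectors
$a_0,\dots,a_{b-1}\in\B(0,\frac14)\subseteq\R^d$ as follows.
\begin{itemize}
 \item If $d\in\{1,2\}$, let $\rho=\frac12$ and $b=2^{d+2}$. Take vectors
 $w_1,\dots,w_{d+2}$ of length $\frac1{16}$, any $d$ of which are linearly
 independent. The $a_i$ are their subset sums, listed with multiplicity.
 \item If $d=5$, let $\rho=1/m$ and $b=m^4$, and take the $a_i$ at mutual
 distances at least $10\rho$. This is possible for a fixed large integer
 $m\geq4$, since the ball contains a number of such points of order $m^5$.
\end{itemize}
For $\tau\in[0,1[$ with base-$b$ digits $\tau_1,\tau_2,\dots$, put
$u(\tau):=\sum_{i\geq1}\rho^{i-1}a_{\tau_i}\in\B(0,\frac12)$. Set
\[
 \lambda_j:=\rho^j,\qquad s_j:=b^{-j},\qquad A_j:=\lambda_j^2/s_j.
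\]
Thus $A_j=\lambda_j^{-1}$ if $d=1$, $A_j=\lambda_j^{-2}$ otherwise, and
$V=\varepsilon A_J$. By a \emph{$j$-interval} we mean an interval
$[ks_j,(k+1)s_j[\,\subseteq[0,1[$ with $k$ an integer. Its image under $u$ has
diameter at most $\lambda_j$.

Fix smooth functions $\alpha:\R\to[0,1]$ and $\beta:\R^d\to[0,1]$, equal to $1$
on the ball of radius $3$ and supported in the open ball of radius $4$. For
$0\leq j\leq J$ define
\[
 v_j(\tau,\omega):=\frac{A_j}{s_j}\int_0^1
 \alpha\Big(\frac{\tau-\theta}{s_j}\Big)
 \beta\Big(\frac{\omega-u(\theta)}{\lambda_j}\Big)d\theta.
\]
Then $v_j(\tau,u(\tau))\geq A_j$ for $\tau\in[0,1[$, and
\begin{equation}\label{eq:vj}
 0\leq v_j\leq8A_j,\qquad|\partial_\tau v_j|\leq CA_j/s_j,\qquad
 \|\nabla_\omega v_j\|\leq CA_j/\lambda_j.
\end{equation}
Furthermore, for $j\geq1$,
\begin{equation}\label{eq:nest}
 v_j(\tau,\omega)>0\ \Longrightarrow\ v_{j-1}(\tau,\omega)\geq A_{j-1}.
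\end{equation}
Indeed, some $\theta$ then satisfies $|\tau-\theta|<2s_{j-1}$ and
$\|\omega-u(\theta)\|<2\lambda_{j-1}$. So the integrand defining $v_{j-1}$ equals
$1$ on the $(j-1)$-interval containing $\theta$.

\emph{Step 2: the accumulated displacement.} Let
$E(\tau,\omega):=\sum_{j=0}^J\int_{-\infty}^\tau v_j(\tau',\omega)\,d\tau'$. We
claim that, for all $\tau$,
\begin{equation}\label{eq:E}
 \|E(\tau,\cdot)\|_{C^2}\leq CJ^2\ \text{ if }d\in\{1,2\},\qquad
 \|E(\tau,\cdot)\|_{C^2}\leq C\ \text{ if }d=5.
\end{equation}
By Fubini's theorem, $E(\tau,\omega)=\sum_j\int\alpha(r)R_j(\tau-rs_j,\omega)\,dr$,
where
\[
 R_j(t,\omega):=A_j\int_{\{\theta\in[0,1[\,:\ \theta<t\}}
 \beta\Big(\frac{\omega-u(\theta)}{\lambda_j}\Big)d\theta.
\]

Let $d\in\{1,2\}$. If $\theta$ is uniformly distributed on $[0,1[$, then
$u(\theta)=\sum_kX_kw_k$, with $X_k$ independent and uniform on $[0,2]$. The
density $M$ of this vector is a quadratic box spline \cite{BHR}. It has compact
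support and bounded second distributional derivatives. To see the latter,
differentiate along $w_k$ and $w_l$ with $k\neq l$. Two convolution factors
become differences of point masses, and the remaining $d$ factors have a bounded
density. These mixed derivatives span all second derivatives.

The image under $u$ of Lebesgue measure on an $i$-interval has as its density a
translate of
\[
 s_i\lambda_i^{-d}M(\cdot/\lambda_i)=\lambda_i^2M(\cdot/\lambda_i).
\]
Its derivatives of order at most $2$ are bounded uniformly in $i$. Its
contribution to $R_j$ is its convolution with
$\lambda_j^{-d}\beta(\cdot/\lambda_j)$, and so has $C^2$ norm at most $C$. The
domain of integration in $R_j$ is a disjoint union of at most $b$ $i$-intervals
for each $i\leq j$ and a remainder of length at most $s_j$. The remainder
contributes at most $Cs_j\lambda_j^{-d-2}=C$. Hence
$\|R_j(t,\cdot)\|_{C^2}\leq C(j+1)$, which gives \eqref{eq:E}.

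Let $d=5$. If the digits of $\theta$ and $\theta'$ first differ in position $i$,
then $\|u(\theta)-u(\theta')\|\geq10\lambda_i-\lambda_i$. So the images of
distinct $j$-intervals are at least $9\lambda_j$ apart. For a given $\omega$, at
most one $j$-interval therefore contributes to $R_j$, and the derivatives of
$R_j(t,\cdot)$ of order $k\in\{0,1,2\}$ are at most
$CA_js_j\lambda_j^{-k}=C\lambda_j^{2-k}$. For $k=0$ these bounds are summable.
For $k\in\{1,2\}$, let $D$ be the distance from $\omega$ to $u([0,1[)$. The
derivatives vanish at $\omega$ if $D\geq4\lambda_j$. They also vanish if
$D<\lambda_j$, because each $u(\theta)$ is then either within $2\lambda_j$ of
$\omega$ or farther than $8\lambda_j$ from it. At most one index $j$ remains, and
\eqref{eq:E} follows.

\emph{Step 3: the function $P$.} By \eqref{eq:E} we can choose $c$ so that
$\varepsilon\|E(\tau,\cdot)\|_{C^2}\leq c_0/2$. Take $J$ so large that $V\geq1$.
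The function $E$ vanishes if $\tau\leq-4$ or $\|\omega\|\geq5$, and it does not
depend on $\tau$ for $\tau\geq5$. Fix a smooth $\chi$ with $0\leq\chi'\leq1$,
equal to $0$ for $\tau\leq-4$ and to $1$ for $\tau\geq5$. Put
\[
 P(\tau,\omega):=\varepsilon\big(E(\tau,\omega)-\chi(\tau)E(5,\omega)\big),
 \qquad\tau\in[-5,5].
\]
Its $10$-periodic extension is smooth and satisfies $(a)$. On $[-5,5]$,
\[
 v=1-\varepsilon\chi'(\tau)E(5,\omega)+\varepsilon\sum_jv_j
 \geq\frac12+\varepsilon\sum_jv_j.
\]
Since $A_{j+1}\geq2A_j$, we also have $v\leq1+16V$. This proves $(b)$.

At a given point, let $j$ be the largest index with $v_j>0$, or $j=0$ if there is
none. The later $v_i$ are minimal at this point, so their first derivatives
vanish. By \eqref{eq:nest} and $v\geq\frac12$ we have $v\geq\varepsilon A_j/C$.
Summing the geometric series in \eqref{eq:vj}, we get
\[
 \frac{\|\nabla_\omega v\|}{v^2}\leq C+\frac C{\varepsilon A_j\lambda_j},\qquad
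 \frac{|\partial_\tau v|}{v^3}\leq C+\frac C{\varepsilon^2A_j^2s_j}.
\]
Finally, $A_j\lambda_j\geq1$ and $1\geq A_j^2s_j=A_j\lambda_j^2\geq A_J\rho^{2J}$.
This proves $(c)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:degree}]
Take $d=1$ if $n=2$, $d=2$ if $3\leq n\leq5$, and $d=5$ if $n\geq6$. For
$x\neq0$ put $\Pi(x):=5(x_1,\dots,x_d)/\|x\|$. Since $n>d$, the map $\Pi$ takes
the unit sphere onto $\B(0,5)$. Its first two derivatives on the sphere are
bounded by absolute constants. Let $P$ be given by Lemma \ref{lem:profile} and set
\[
 N_\tau(x):=\|x\|^2e^{-2P(\tau,\Pi(x))},\qquad N_\tau(0):=0.
\]
This function is $C^1$ and positively homogeneous of degree $2$. We fix the
absolute constant $c_0$ so small that, away from $0$, the eigenvalues of
$\nabla^2N_\tau$ lie in $[1,3]$. Then $N_\tau$ is strongly convex with modulus
$1$, $N_\tau(x)\geq\|x\|^2/2$ and $\|\nabla N_\tau(x)\|\leq3\|x\|$.

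\emph{Step 1: a function with small gradients on many levels.} Put
\[
 F(\tau,x):=\log\|x\|-P(\tau,\Pi(x))-\tau=\tfrac12\log N_\tau(x)-\tau.
\]
Since $\partial_\tau F=-v\leq-\frac12$, the equation $F=0$ defines a smooth
function $\tau(x)$ for $x\neq0$. Let $h_0(x):=e^{2\tau(x)}$ and $h_0(0):=0$. Then
$\{h_0\leq e^{2\tau}\}=\{N_\tau\leq e^{2\tau}\}$ for every $\tau$. At
$\tau=\tau(x)$ we have $h_0=N_\tau$ and $v\nabla\tau=\nabla_xF$, so
\begin{equation}\label{eq:grad}
 \nabla h_0=\frac{\nabla N_\tau}v,\qquad
 \|\nabla h_0\|^2\leq\frac{18h_0}{v^2}.
\end{equation}
In particular, $h_0$ is $C^1$ with $\nabla h_0(0)=0$. If $h_0(x)\leq h_0(y)$,
$y\neq0$ and $\tau=\tau(y)$, then $N_\tau(x)\leq N_\tau(y)$, and hence
$\ip{\nabla N_\tau(y)}{y-x}\geq\frac12\|x-y\|^2$. By \eqref{eq:grad} and Lemma
\ref{lem:profile}$(b)$, $h_0$ satisfies \eqref{eq:char} with modulus
$\gamma_0:=1/(17V)$.

Differentiating $v\nabla\tau=\nabla_xF$ gives
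\[
 v\nabla^2\tau=\nabla_x^2F-\nabla_xv\,\nabla\tau^{T}-\nabla\tau\,\nabla_xv^{T}
 -\partial_\tau v\,\nabla\tau\nabla\tau^{T}.
\]
Here $\|\nabla_x^2F\|\leq C/\|x\|^2$, $\|\nabla\tau\|\leq C/(v\|x\|)$ and
$\|\nabla_xv\|\leq C\|\nabla_\omega v\|/\|x\|$. Moreover,
$\nabla^2h_0=2h_0(\nabla^2\tau+2\nabla\tau\nabla\tau^{T})$ and
$h_0\leq C\|x\|^2$. By Lemma \ref{lem:profile}$(c)$, we conclude that
$h_0\in\SQ_{\gamma_0,L_0}(\R^n)$, where
\begin{equation}\label{eq:kappa0}
 L_0:=\frac{C_1}{\varepsilon V\rho^{2J}},\qquad
 \kappa_0:=\frac{L_0}{\gamma_0}=\frac{17C_1}{\varepsilon\rho^{2J}},
\end{equation}
and $C_1$ is an absolute constant.

\emph{Step 2: concave levels.} For $k\in\mathbb{Z}$ put $T_k:=e^{20k}$,
$I_k:=[T_k,eT_k]$ and
\[
 U_k:=\Big\{x\neq0:\ \|\Pi(x)\|<1,\ \ e^{-1}T_k<h_0(x)<e^2T_k,\ \
 \|\nabla h_0(x)\|^2<\frac{50T_k}{V^2}\Big\}.
\]
These open sets are pairwise disjoint and miss the $x_1$-axis. Each level
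$e^{2\tau}\in I_k$ contains a point $x$ with $\Pi(x)=u(\tau-10k)$. There
$v\geq V$, so $x\in U_k$ by \eqref{eq:grad} and $18e<50$. Thus
$I_k\subseteq h_0(U_k)$. Put
\[
 \Gamma:=\frac{L_0^2V^2}{50\gamma_0}=\frac{\kappa_0^2V}{850},\qquad
 \Lambda_k:=\frac\Gamma{T_k}.
\]
Then $0<\Lambda_k\|\nabla h_0\|^2<L_0^2/\gamma_0$ on $U_k$.

Apply Proposition \ref{prop:pert} to $(U_k,I_k,\Lambda_k)$ successively for
$k=0,1,-1,2,\dots$. Use moduli decreasing strictly from $\gamma_0$ to
$\gamma_0/2$, Lipschitz constants increasing strictly from $L_0$ to $2L_0$, and
perturbations with summable $C^1$ norms. Condition \eqref{eq:small} persists,
because the $U_k$ are disjoint and its right-hand side only increases. The limit
is a function $h\in\SQ_{\gamma_0/2,2L_0}(\R^n)$ for which every level in $I_k$ is
$\Lambda_k$-concave. It satisfies $h(0)=0$ and $\nabla h(0)=0$, so $h^*=0$ by
Lemma \ref{lem:PL}. On the $x_1$-axis we have $\|\Pi\|=5$, and therefore
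$h(x)=x_1^2$.

\emph{Step 3: growth of the convexifiers.} Let $\varphi$ be any convexifier of
$h$. Then $s\mapsto\varphi(s^2)$ is convex and strictly increasing for $s\geq0$.
Hence $\psi(t):=\sqrt t\,\varphi'_+(t)$ is positive and nondecreasing, and
\[
 \varphi(t)\leq2\sqrt t\,\psi(t)\leq\varphi(4t).
\]
Lemma \ref{lem:force} on $I_k$ gives
$\psi(T_{k+1})\geq\psi(eT_k)\geq e^\Gamma\psi(T_k)$. It follows that
\[
 \varphi(4T_k)\geq2\psi(1)\,T_k^{\Gamma/20}\ \ (k\geq0),\qquad
 \varphi(T_k)\leq2\psi(1)\,T_k^{\Gamma/20}\ \ (k\leq0).
\]
Thus $q(h)\geq\Gamma/20$, and $\varphi(t)=O(t^{\Gamma/20})$ as $t\downarrow0$.

Given a large $\kappa$, let $J$ be the largest integer with $4\kappa_0\leq\kappa$.
Then $(2\gamma/\gamma_0)h\in\SQ_{\gamma,L}(\R^n)$. By \eqref{eq:kappa0},
$\kappa_0$ is comparable to $\kappa$, $\rho^{-2J}$ to $\varepsilon\kappa$, and $J$
to $\log\kappa$. So $V$ is comparable to $\varepsilon^{3/2}\kappa^{1/2}$ if $d=1$,
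and to $\varepsilon^2\kappa$ otherwise. Consequently $\Gamma$ is comparable to
$\kappa^{5/2}/\log^3\kappa$, $\kappa^3/\log^4\kappa$ and $\kappa^3$ for $d=1,2,5$,
respectively.
\end{proof}

\begin{remark}
The examples above are $C^\infty$ away from the minimizer. If we set $P=0$ for
$\tau\leq-5$ and use only the indices $k\geq0$, the same proof gives functions
that are $C^\infty$ on $\R^n$ and obey the same lower bounds on $q(h)$.
\end{remark}

\section{Conclusions}

A strongly quasiconvex function with Lipschitz gradient has the sublevel sets of
a convex function, and one explicit power of $h-h^*$ exhibits this in every
dimension. Over all convex domains in dimension $n\geq2$, the best exponent is
$1+2\kappa^2+2\kappa^3$ for every $\kappa>1$. For functions on $\R^n$, adapting
the transformation to the function lowers the power of $\kappa$ from $3$ to $5/2$
in the plane, and does not lower it in any higher dimension.

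Two gaps remain. We have determined the best universal exponent on $\R^n$ only up
to a factor $2$, and we do not know whether logarithmic factors are present in
$Q_n(\kappa)$ for $2\leq n\leq5$.

\begin{thebibliography}{99}

\bibitem{A}
{\sc M. Avriel}, $r$-convex functions, {\it Math. Program.}, {\bf 2}, 309--323,
(1972).

\bibitem{ADSZ}
{\sc M. Avriel, W.E. Diewert, S. Schaible, I. Zang}, ``Generalized Concavity''.
SIAM, Philadelphia, (2010).

\bibitem{BN}
{\sc N.X.D. Bao, N.M. Nam}, First-order characterizations of strong
quasiconvexity and a quasimonotonicity gap, arXiv:2511.11384.

\bibitem{BDLM}
{\sc J. Bolte, A. Daniilidis, O. Ley, L. Mazet}, Characterizations of
{\L}ojasiewicz inequalities: subgradient flows, talweg, convexity, {\it Trans.
Amer. Math. Soc.}, {\bf 362}, 3319--3363, (2010).

\bibitem{BHR}
{\sc C. de Boor, K. H\"ollig, S. Riemenschneider}, ``Box Splines''. Springer,
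New York, (1993).

\bibitem{CR}
{\sc C. Connell, E.B. Rasmusen}, Concavifying the quasiconcave, {\it J. Convex
Anal.}, {\bf 24}, 1239--1262, (2017).

\bibitem{D}
{\sc G. Debreu}, Least concave utility functions, {\it J. Math. Econom.},
{\bf 3}, 121--129, (1976).

\bibitem{F}
{\sc W. Fenchel}, ``Convex Cones, Sets and Functions''. Lecture notes, Princeton
University, (1953).

\bibitem{dF}
{\sc B. de Finetti}, Sulle stratificazioni convesse, {\it Ann. Mat. Pura Appl.},
{\bf 30}, 173--183, (1949).

\bibitem{GLM}
{\sc S.-M. Grad, F. Lara, R.T. Marcavillaca}, Strongly quasiconvex functions:
what we know (so far), arXiv:2410.23055.

\bibitem{HL}
{\sc N. Hadjisavvas, F. Lara}, Characterizations of strongly quasiconvex
functions, arXiv:2509.21580.

\bibitem{Ka}
{\sc Y. Kannai}, Concavifiability and constructions of concave utility
functions, {\it J. Math. Econom.}, {\bf 4}, 1--56, (1977).

\bibitem{LMV}
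{\sc F. Lara, R.T. Marcavillaca, P.T. Vuong}, Characterizations, dynamical
systems and gradient methods for strongly quasiconvex functions, {\it J. Optim.
Theory Appl.}, {\bf 206}, article 60, (2025); arXiv:2410.03534.

\bibitem{P}
{\sc B.T. Polyak}, Existence theorems and convergence of minimizing sequences in
extremum problems with restrictions, {\it Soviet Math.}, {\bf 7}, 72--75, (1966).

\bibitem{VNC}
{\sc A.A. Vladimirov, Ju.E. Nesterov, Ju.N. Chekanov}, On uniformly quasiconvex
functionals, {\it Vestn. Mosk. Univ., Ser. XV}, no. 4, 18--27, (1978)
(in Russian).

\end{thebibliography}
\end{document}
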